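# Pricing counties to certify the splits that population balance requires

Claude

*Autonomous unpublished manuscript*

A court that is told some county splits are unavoidable should be able to check the claim. We study the splits that population balance alone requires, with contiguity not imposed. Their number is $k-c_0$, where $k$ is the number of districts and $c_0$ is the largest number of population-balanced clusters into which the counties can be partitioned. We bound $c_0$ by assigning prices to counties, generalizing the rounding inequalities of Shahmizad and Buchanan. Our main result is an approximate min–max theorem: for all populations and tolerances, the best price bound is within a factor $O(\log P\log\log P)$ of $c_0$, where $P$ is the total population. The factor cannot be $o(\log P)$, and a clustering within this factor can be found in randomized time polynomial in $P$. For a fixed percentage tolerance and counties within a constant factor of district size, the bound is exact up to $o(k)$. For contiguous clusterings of planar maps, no comparable certificates exist unless NP = coNP. However, on 5-connected triangulated maps with bounded county degrees, an arithmetic condition on the populations guarantees a nontrivial contiguous clustering, even at 1-person deviation.

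## 1. Introduction

In 2018, the Pennsylvania Supreme Court forbade the division of counties "except where necessary to ensure equality of population." Under such a rule, the two sides of a dispute face unequal tasks. To show that a plan has too many splits, one exhibits a better plan. To show that its splits are necessary, one must rule out every alternative. What should that evidence look like?

Carter et al. (2020) and Shahmizad and Buchanan (2025a) answer in terms of *county clusters*, which are contiguous groups of counties whose population fits a whole number of districts. If a state can be partitioned into at most $c$ clusters, then every plan with $k$ districts has at least $k-c$ splits. Shahmizad and Buchanan call this *weak split duality* and find that it is tight on all 140 instances that they solve. Their upper bounds on $c$ often come from long runs of an integer programming solver, and they ask for answers that the public and the courts can understand.

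One of their bounds is of this kind. If county $i$ has population $p_i$ and no district may exceed $U$ people, their *rounding bound* states that, for every positive integer $t$, the number of clusters is at most

$$tk-\sum_{i}\left\lfloor \frac{tp_i}{U+1}\right\rfloor. \tag{1}$$

This bound ignores the map, so it concerns only the splits that population balance requires. It can miss even those.

For example, take four counties with populations 20, 20, 30, and 50, to be divided into two districts of exactly 60. The bound (1) is never below 2, so it certifies no split. Now charge $1/2$ for the county of population 30 and $1/3$ for each of the others. Any nonempty collection of counties whose population is a multiple of 60 costs at least 1, even if counties may be repeated. The whole state costs $3/2$. Thus it cannot contain two clusters, and one split is necessary.

The following definition generalizes this argument. Here $C$ is the set of counties, and district populations must lie between $L$ and $U$.

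**Definition 1.** A *pattern* is a pair $(x,y)$, with $x\in\mathbb Z_+^C$ and $y$ a positive integer, such that $Ly\le p\cdot x\le Uy$. A *price certificate* is a pair $(w,\lambda)\in\mathbb R^C\times\mathbb R$ such that

$$w\cdot x+\lambda y\ge 1\quad\text{for every pattern }(x,y).$$

Its *value* is $\sum_{i\in C}w_i+\lambda k$. The *price bound* $\beta$ is the least value of a price certificate.

The rounding bound is the case $w_i=-\lfloor tp_i/(U+1)\rfloor$ and $\lambda=t$. Because patterns may repeat counties, a certificate can be checked by a shortest-path computation. This convenience might seem costly. A certificate must pay for patterns that use a county thousands of times, and it takes no account of how clusters overlap. We show that these losses are limited. Let $c_0$ be the maximum number of clusters when contiguity is not imposed, and let $P$ be the total population.

1. **Price duality.** Every instance satisfies $c_0\le\beta\le O(\log P\log\log P)\,c_0$, and the proof gives an algorithm (Theorem 2). A factor of order $\log P$ is necessary. The rounding bound, in contrast, can equal or exceed $k$ when $c_0=1$ and $P=O(k^4)$.
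2. **Percentage tolerances.** For a fixed tolerance such as $\pm5\%$, and counties within a constant factor of district size, $\beta-c_0=o(k)$ (Theorem 3).
3. **Contiguity.** Prices remain valid bounds for contiguous clusterings, but no efficiently checkable certificates have a comparable guarantee unless NP = coNP (Proposition 4). On suitably well-connected maps, a two-sided version of (1) gives a sufficient condition for contiguous clusterings to exist (Theorem 4).

The factor in the first result applies to the number of clusters, that is, to the number of splits saved relative to $k$. It is not an approximation ratio for the number of splits.

**Outline.** Section 2 reviews earlier work and fixes notation. Section 3 proves price duality and examines its tightness. Section 4 treats percentage tolerances, Section 5 treats contiguity, and Section 6 concludes.

## 2. Background and Literature Review

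It has been argued that 1-person deviation forces $k-1$ splits, because no proper subset of counties should be expected to fit a whole number of districts (Autry et al. 2021, Nagle 2022). Computations refute this on many real instances (Buchanan et al. 2023, Shahmizad and Buchanan 2025a). Integer programming has also been used to maximize the number of whole counties (Shahmizad and Buchanan 2025b). These studies solve particular instances, whereas we seek guarantees that cover all populations. Chen et al. (2026) approximate a different districting problem, in which compact subgraphs are packed to maximize coverage.

### 2.1. Zero Sums and Directed Cuts

Computing $c_0$ is a form of the *maximum zero-sum partition* problem. Fertin et al. (2024) study its hardness, inapproximability, and parameterized complexity. We know of no earlier approximation guarantee for it that is polylogarithmic in the magnitude of the numbers.

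Several of our ingredients are classical. The link between rounding inequalities and shortest paths in a finite group is due to Gomory (1969). The bound (1) is a close relative of the *index* of a zero-sum sequence (Gao 2000), and Nathanson and Sullivan (2008) use a similar quantity to bound feedback arc sets in Cayley digraphs. Recursion along sparse directed cuts comes from Leighton and Rao (1999) and Seymour (1995). Seymour's bound has the same shape as ours, but it compares *fractional* cycle packings with feedback sets. We need an integral packing in which no arc label is used twice.

The growth of subset sums goes back to Erdős and Heilbronn (1964). Random sampling of labels in an expander has been used to find rainbow cycles in undirected graphs (Tomon 2024, Alon et al. 2025). Our cycles can be long, so labels that have already been used cannot be neglected. Lemma 2 handles them using commutativity.

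### 2.2. Terminology and Notation

There are $n=|C|$ counties with positive integer populations. Write $p(S)=\sum_{i\in S}p_i$ and $P=p(C)$. The integers $k,L,U$ satisfy $1\le L\le U\le P$ and $kL\le P\le kU$.

A *balanced clustering* is a partition $(C_1,\dots,C_q)$ of $C$ with positive integer sizes $k_1,\dots,k_q$ that sum to $k$ and satisfy $Lk_j\le p(C_j)\le Uk_j$. It is *contiguous* if each $C_j$ is connected in the county graph. The maximum number of clusters is $c_0$ for balanced clusterings and $c$ for contiguous ones.

A county that meets $j$ districts is split $j-1$ times. Let $s_0$ be the minimum total number of splits over all assignments of individual residents to $k$ districts with populations in $[L,U]$. Every contiguous plan has at least $s_0$ splits.

For real $\xi$, let $\|\xi\|$ be its distance to the nearest integer, and let $\langle\xi\rangle\in(0,1]$ be its representative modulo 1.

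## 3. Price Duality

We begin with the easy direction. The first part of the proof is the incidence graph argument of Shahmizad and Buchanan (2025a).

**Proposition 1 (Weak price duality).** *We have $s_0=k-c_0\ge k-\beta$. A rational price certificate can be checked in time polynomial in $P$ and its encoding length. An optimal one can be computed in time polynomial in $P$.*

*Proof.* For an optimal assignment, join each county to the districts containing its residents. This graph has $n+k$ vertices and $n+s_0$ edges, hence at least $k-s_0$ components. They form a balanced clustering, so $s_0\ge k-c_0$. Conversely, line up the residents of a cluster $C_j$ county by county, and cut the line into $k_j$ nearly equal runs. This uses at most $k_j-1$ splits, so $s_0\le k-c_0$. Summing the inequality of Definition 1 over the clusters gives $c_0\le\beta$.

Next, form a digraph on $\{0,\dots,2P\}$. It has arcs $a\to a+p_i$ of cost $w_i$, and arcs $a\to a-d$ of cost $\lambda$ for integers $d\in[L,U]$. Every directed cycle gives a pattern of the same cost.

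Conversely, given a pattern, write $p\cdot x$ as a sum of $y$ integers in $[L,U]$. Start at 0. Subtract the next of these integers if the result is nonnegative, and otherwise add the next county. This gives a closed walk in the digraph.

So $(w,\lambda)$ is a certificate exactly when every directed cycle costs at least 1. Shortest-path methods test this condition and find a violating cycle if there is one. The ellipsoid method then computes an optimal certificate. $\square$

### 3.1. A Packing Theorem for Zero Sums

Let $\Gamma$ be an abelian group of order $N\ge2$. Let $I$ be a finite set of *items* with nonzero values $g_i\in\Gamma$, not necessarily distinct. For $J\subseteq I$, let $\Sigma(J)$ be the set of subset sums of $J$, including the empty sum.

A *relation* is a nonzero vector $x\in\mathbb Z_+^I$ with $\sum_i x_ig_i=0$. Define

$$\tau=\min\Big\{\sum_{i\in I}z_i \;:\; z\ge0,\ \ z\cdot x\ge1\text{ for every relation }x\Big\}.$$

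There are at most $\tau$ disjoint nonempty zero-sum subsets of $I$. We prove an approximate converse.

Consider the digraph on $\Gamma$ with an arc $a\to a+g_i$, labeled $i$, for each $a\in\Gamma$ and $i\in I$. Let $e(X,Y)$ count the arcs from $X$ to $Y$. Call $H\subseteq\Gamma$ a *$\kappa$-expander* if $|H|\ge2$ and every nonempty $X\subseteq H$ with $|X|\le|H|/2$ satisfies

$$\min\{e(X,H\setminus X),\ e(H\setminus X,X)\}\ \ge\ \kappa|X|\ln\frac{|H|}{|X|}. \tag{2}$$

If there is no expander, then low prices exist.

**Lemma 1.** *If $\Gamma$ contains no $\kappa$-expander, then $\tau\le\kappa\ln N$.*

*Proof.* We claim that every set $H$ of size $h\ge1$ has a linear order in which at most $\kappa h\ln h$ of the arcs inside $H$ point backward. This holds for $h=1$ because there are no loops.

For $h\ge2$, take a set $X$ of size $b$ that violates (2). Order $X$ and $H\setminus X$ by induction. Concatenate the two orders so that the less numerous direction of crossing arcs points backward. The number of backward arcs is at most

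$$\kappa\big[b\ln b+(h-b)\ln(h-b)+b\ln(h/b)\big]\le\kappa h\ln h .$$

Apply the claim to $\Gamma$, and let $z_i$ be the fraction of arcs labeled $i$ that point backward. Then $\sum_i z_i\le\kappa\ln N$. Given a relation $x$, list its terms with multiplicity and follow them from a uniformly random starting point. This walk is closed, so it always contains a backward arc. A step labeled $i$ is backward with probability $z_i$. Taking expectations gives $z\cdot x\ge1$. $\square$

If there is an expander, then a small random set of items reaches most of it. Let $J_\theta$ contain each item independently with probability $\theta$.

**Lemma 2.** *Let $a\in H\subseteq\Gamma$ with $|H|\ge2$, and let $\kappa>0$ and $0<\theta\le1$. Let $f(\theta)$ be the probability that $a+\Sigma(J_\theta)$ contains at most half of $H$.*

*(a) If $H$ is a $\kappa$-expander, then $f(\theta)\le e^{-\kappa\theta/2}\log_2|H|$.*

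*(b) If $e(X,H\setminus X)\ge\kappa|X|$ for all $X\subseteq H$ with $|X|\le|H|/2$, then $f(\theta)\le 2\ln|H|/(\kappa\theta)$.*

*Proof.* Put $X(J)=(a+\Sigma(J))\cap H$, and call $J$ *deficient* if $|X(J)|\le|H|/2$. Let $\varphi(J)=\ln(|H|/|X(J)|)$ for deficient $J$, and let $\varphi(J)=0$ otherwise. This function is nonincreasing under inclusion. Its expectation $\Phi(\theta)=\mathbb E\,\varphi(J_\theta)$ satisfies $\Phi(0)=\ln|H|$. Differentiating one inclusion probability at a time gives the Margulis–Russo formula

$$-\Phi'(\theta)=\mathbb E\sum_{i\in I}\big[\varphi(J_\theta\setminus\{i\})-\varphi(J_\theta\cup\{i\})\big].$$

Every summand is nonnegative. Fix a deficient $J$ and write $X=X(J)$. Let $e_i\le|X|$ count the arcs labeled $i$ from $X$ to $H\setminus X$. These arcs have distinct heads and distinct tails.

If $i\notin J$, then all of their heads lie in $X(J\cup\{i\})\setminus X$. The $i$th summand is therefore at least

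$$\ln(1+e_i/|X|)\ge e_i/(2|X|).$$

If $i\in J$, then none of their tails lies in $X(J\setminus\{i\})$. Indeed, if a tail could be reached without item $i$, then adding item $i$ would put the head in $X$. Thus $|X(J\setminus\{i\})|\le|X|-e_i$, and the $i$th summand is at least

$$-\ln(1-e_i/|X|)\ge e_i/|X|.$$

So, for deficient $J$, the sum over $i$ is at least $e(X,H\setminus X)/(2|X|)$.

In case (a), this gives $-\Phi'\ge\kappa\Phi/2$, and hence $\Phi(\theta)\le e^{-\kappa\theta/2}\ln|H|$. The result follows because $\varphi\ge\ln2$ on deficient sets.

In case (b), it gives $-\Phi'\ge\kappa f/2$. Since $f$ is nonincreasing, integration yields $\kappa\theta f(\theta)/2\le\ln|H|$. $\square$

Set $\Lambda(N)=8\ln N\cdot\ln(8\log_2N)$.

**Theorem 1 (Zero-sum packing).** *Deal the items independently and uniformly into $q$ hands, where $1\le q<\tau/\Lambda(N)$. Each hand contains a nonempty zero-sum subset with probability at least $1/2$. Consequently, the maximum number $m$ of disjoint nonempty zero-sum subsets satisfies*

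$$m\le\tau\le(2m+1)\Lambda(N).$$

*Proof.* Let $\kappa=8q\ln(8\log_2N)$. Then $\tau>\kappa\ln N$, so Lemma 1 provides a $\kappa$-expander $H$. It remains an expander if all values are negated. Fix distinct $a,b\in H$.

Divide a given hand at random into four parts $J^1,\dots,J^4$, each distributed as $J_\theta$ with $\theta=1/(4q)$. By Lemma 2(a), each of the sets

$$a+\Sigma(J^1),\qquad b-\Sigma(J^2),\qquad b+\Sigma(J^3),\qquad a-\Sigma(J^4)$$

contains more than half of $H$ with probability at least $7/8$. All four do so with probability at least $1/2$.

In that event, the first two sets intersect, so a subset of $J^1\cup J^2$ sums to $b-a$. Likewise, a subset of $J^3\cup J^4$ sums to $a-b$. These subsets are disjoint and nonempty, and their union sums to zero.

The expected number of successful hands is at least $q/2$, so $m\ge q/2$. If $\tau>(2m+1)\Lambda(N)$, then taking $q=2m+1$ gives a contradiction. $\square$

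### 3.2. From Zero Sums to County Clusters

**Theorem 2 (Price duality).** *For every instance, with $\Lambda=\Lambda((kU+1)^2)=O(\log P\log\log P)$,*

$$c_0\le\beta\le(2c_0+1)\Lambda .$$

*In particular, $k-\beta\le s_0\le k-\beta/(3\Lambda)$. A balanced clustering with at least $\beta/(5\Lambda)$ clusters can be found in randomized time polynomial in $P$.*

*Proof.* Create the following items in $\mathbb Z^2$.

| Item | Value | Number |
|---|---|---|
| county $i$ | $(p_i,p_i)$ | one for each $i\in C$ |
| district token | $(-L,-U)$ | $k$ |
| surplus token | $(-1,0)$ | $P-kL$ |
| vacancy token | $(0,1)$ | $kU-P$ |

The values sum to zero. A nonempty collection with county multiplicities $x$ and $y$ district tokens sums to zero exactly when $(x,y)$ is a pattern and the collection has $p\cdot x-Ly$ surplus tokens and $Uy-p\cdot x$ vacancy tokens. Balanced clusterings therefore correspond to partitions of the items into nonempty zero-sum subsets. The items left over by any packing of zero-sum subsets also sum to zero. So the maximum size of such a packing is $c_0$.

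Reduce both coordinates modulo $kU+1$. Every subset sum has coordinates of absolute value at most $kU$, so the zero-sum subsets are unchanged, and no item becomes zero. Theorem 1 gives $\tau\le(2c_0+1)\Lambda$. The estimate for $\Lambda$ follows from $kU\le P^2$.

We now show that $\beta\le\tau$. Let $z$ attain $\tau$. Let $\mu,\sigma,\nu$ be the least $z$-prices of a district, surplus, and vacancy token, respectively. Use price 1 for a type of token that is absent. Every pattern satisfies

$$\sum_{i\in C}z_ix_i+\mu y+\sigma(p\cdot x-Ly)+\nu(Uy-p\cdot x)\ge1.$$

Indeed, either it requires an absent token, or it gives a relation using the cheapest token of each type. Thus

$$w_i=z_i+(\sigma-\nu)p_i,\qquad \lambda=\mu-\sigma L+\nu U$$

is a price certificate. Its value is $\sum_{i\in C}z_i+\mu k+\sigma(P-kL)+\nu(kU-P)\le\tau$.

For the algorithm, try each $q=1,\dots,k$. Deal the items into $q$ hands, and search each hand for a nonempty zero-sum subset by dynamic programming. Return the best clustering obtained, or the trivial clustering if no subset is found.

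Since $\beta\le k$, the value $q=\lceil\beta/\Lambda\rceil-1$ is tried unless it is zero. For this $q$, Theorem 1 and Markov's inequality show that at least $q/4$ hands succeed with probability at least $1/3$. The output then has at least

$$\max\{1,q/4\}\ge(q+1)/5\ge\beta/(5\Lambda)$$

clusters. Repetition makes the failure probability as small as desired. $\square$

### 3.3. Tightness

The factor in Theorem 2 is optimal apart from the $\log\log P$ term.

**Proposition 2 (Logarithmic price duality gap).** *For every $k\ge1$, there is an instance with $P=k4^k$, $c_0=1$, and $\beta\ge(k+1)/2$.*

*Proof.* Let $L=U=D=4^k$. For $j=0,\dots,k-1$, create counties $a_j$ and $b_j$ with populations $4^j$ and $D-2\cdot4^j$. Add a county $r$ of population $\sum_j4^j$.

A nonempty set avoiding $r$ has population congruent to $\sum_j\epsilon_j4^j$ modulo $D$, where the digits $\epsilon_j\in\{0,1,-1,-2\}$ are not all zero. Its lowest nonzero digit shows that it is not divisible by $D$. So every cluster contains $r$, and $c_0=1$.

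For each $j$, two copies of $a_j$ and one of $b_j$ form a pattern with $y=1$. Two copies of $r$ and one of every $b_j$ form a pattern with $y=k$. Together, these $k+1$ patterns use each county twice and use $2k$ districts. Summing their inequalities gives $2\beta\ge k+1$. $\square$

General prices are needed, because the rounding bound has no logarithmic guarantee.

**Proposition 3.** *For every $k\ge2$, there is an instance with $P=O(k^4)$ in which $\beta<2$, but the bound (1) is at least $k$ for every $t$. Thus prices certify $k-1$ splits, while rounding certifies none.*

*Proof.* Let $m=4k^2$ and $L=U=D=m(2k+1)-(k-1)$. Take $k-1$ large counties of population $D-1$. Add $m$ small counties of population $k$ and $m$ of population $k+1$. The total is $kD$.

Price each large county at $1/k$ and each small county at $p_i/D$, and set $\lambda=0$. Suppose that a pattern has $a$ large counties and small counties of total population $b$. Then $b-a$ is a multiple of $D$. If $b>a$, then $b\ge D$. If $0<b\le a$, then $a\ge k$. If $b=0$, then $a\ge D\ge k$. In each case the price is at least 1. The value of this certificate is $2-1/k+(k-1)/D<2$.

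Now let $\xi\in(-1/2,1/2]$ be congruent to $t/D$ modulo 1. The integer $\lfloor tp_i/(D+1)\rfloor$ is less than $tp_i/D$, so the bound (1) is at least

$$\sum_i\langle tp_i/D\rangle=(k-1)\langle-\xi\rangle+m\langle k\xi\rangle+m\langle(k+1)\xi\rangle .$$

Suppose that this is at most $k-1$. Then $\langle k\xi\rangle$ and $\langle(k+1)\xi\rangle$ are below $1/(4k)$, and subtracting them gives $|\xi|<1/(4k)$. If $\xi\le0$, then $\langle k\xi\rangle>3/4$, so we must have $\xi>0$. The displayed sum then equals $(k-1)(1-\xi)+m(2k+1)\xi>k-1$, a contradiction. Since (1) is an integer, it is at least $k$. $\square$

## 4. Fixed Percentage Tolerances

Legislative plans usually have a tolerance such as $\pm5\%$. This slack lets one county stand in for another of similar size, as in approximation schemes for bin packing (Fernandez de la Vega and Lueker 1981).

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $M\ge1$, and write $\bar p=P/k$. Suppose that $L\le(1-\varepsilon)\bar p$, that $(1+\varepsilon)\bar p\le U\le2\bar p$, and that $\bar p/M\le p_i\le M\bar p$ for all $i$. Then, uniformly as $k\to\infty$,*

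$$s_0=k-\beta+o(k).$$

*Proof.* Scale the populations so that $\bar p=1$. Then $n\le Mk$. By linear programming duality, there are finitely many patterns with weights $\alpha\ge0$ such that

$$\sum\alpha x=\mathbf 1,\qquad\sum\alpha y=k,\qquad\sum\alpha=\beta.$$

Fix $0<\eta<\varepsilon/3$. Implicit constants below may depend on $\eta$ and $M$. Call a pattern *small* if $y\le1/\eta$. The other patterns have total weight at most $\eta k$.

For each small pattern, independently draw a Poisson number of copies with mean $\alpha$. A copy has $x_i$ *slots* for county $i$, and $O(1)$ slots in all. Call the copy and its slots *heavy* if $p\cdot x\ge y$, and *light* otherwise. Independently declare county $i$ heavy with probability equal to its expected number of heavy slots, and light otherwise.

Sort the counties by population. Divide them into $O(1)$ consecutive classes, within which populations differ by a factor of at most $1+\eta$. A heavy slot for county $i$ may be filled by any heavy county in the same class that comes no later than $i$. A light slot may be filled by any light county in the same class that comes no earlier. Since $\eta<\varepsilon$, every fully filled copy is balanced.

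Fill as many slots as possible with distinct counties. By Hall's theorem, the number of unfilled heavy slots in a class is the largest excess of heavy slots over heavy counties in an initial segment. For each segment, these two counts have equal means and variance $O(k)$. Apply Chebyshev's inequality to $O(k^{1/4})$ segments spaced $\lceil k^{3/4}\rceil$ apart, and use monotonicity between them. The largest excess is then $O(k^{3/4})$ with probability $1-o(1)$. The same argument applies to light slots and final segments, where the mean excess is nonpositive.

Discard the copies that have an unfilled slot. The number, total population, and total size of the sampled copies also have variance $O(k)$. Hence some outcome leaves at least $\beta-\eta k-o(k)$ disjoint balanced clusters whose total size is within $o(k)$ of $\sum_{\rm small}\alpha y$ and whose total population is within $\eta k+o(k)$ of $\sum_{\rm small}\alpha\,p\cdot x$.

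Let $Q$ be the unused population, and let $Y$ be $k$ minus the total size of these clusters. Comparing $(Q,Y)$ with the weighted sum of the patterns that are not small gives, for large $k$,

$$Q-UY\le2\eta k,\qquad LY-Q\le2\eta k.$$

Finally, dissolve each cluster into the remainder independently with probability $\gamma=3\eta/\varepsilon$. With probability $1-o(1)$, the new remainder is

$$(Q',Y')=(1-\gamma)(Q,Y)+\gamma(k,k)+o(k).$$

Both $Q'-UY'$ and $LY'-Q'$ are then at most $2\eta k-\gamma\varepsilon k+o(k)<0$. So the remainder is a balanced cluster of positive size, and $c_0\ge\beta-(\eta+\gamma)k-o(k)$. Since $\eta$ is arbitrary, Proposition 1 completes the proof. $\square$

## 5. Contiguous Clusterings

### 5.1. No Comparable Certificates Exist

The restriction to $c_0$ in Theorem 2 cannot be removed by finding a cleverer kind of certificate.

**Proposition 4.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $c=1$ from $c>n^{1-\varepsilon}$, even for planar county graphs with $L=U$ and $P$ polynomial in $n$. Hence, unless NP = coNP, no system of certificates checkable in time polynomial in $P$ always bounds $c$ within a factor $n^{1-\varepsilon}$.*

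*Proof.* Hamiltonicity is NP-complete for 3-connected cubic planar graphs (Garey et al. 1976). Take such a graph with $h$ vertices, and let $T$ be its dual. The graph is Hamiltonian exactly when $T$ has a *bond* with at least $h$ edges, where a bond is a cut whose two sides are connected.

Subdivide each edge of $T$ once to obtain $T'$. Give each original vertex $v$ the weight $\omega(v)=-\deg(v)$, and give each new vertex weight 2. Then $\omega(T')=0$, and $|\omega(S)|\le3h$ for every set $S$.

For distinct original vertices $u,v$ and an integer $1\le a\le|V(T')|$, define a gadget. It is a copy of $T'$ with populations $5h+\omega(\cdot)$, together with a leaf at $u$ of population $D-5ha-h$. Here $D$ is a polynomially bounded integer that exceeds both $5h|V(T')|+h$ and the population of $T'$. Take $q$ copies of every gadget, and join the vertex $v$ of each to a common hub. Give the hub a population in $[1,D]$ that makes the total divisible by $D$. Set $L=U=D$. The county graph is planar.

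If $c>1$, then some cluster avoids the hub and lies in one gadget. It must contain the leaf and have population exactly $D$. Its other counties form a connected set $S\ni u$ with $5h|S|+\omega(S)=5ha+h$. This forces $\omega(S)=h$. The rest of the gadget is nonempty and must belong to the hub's cluster, so it is connected and contains $v$.

The original vertices in $S$ therefore form one side of a bond of $T$. Suppose that this side spans $e$ edges and the bond has $b$ edges. Each new vertex in $S$ is adjacent to this side, so

$$h=\omega(S)\le2(e+b)-(2e+b)=b.$$

Conversely, given a bond with $h$ edges, let $S$ consist of one side and all adjacent new vertices. Both $S$ and its complement are connected, and $\omega(S)=h$. For suitable $(u,v,a)$, each of the $q$ gadget copies supplies a cluster, and the remainder is another cluster. Thus $c\ge q+1$. Since $n=1+q\cdot\mathrm{poly}(h)$, a polynomially large $q$ gives the stated gap.

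A certificate system of the stated kind would put non-Hamiltonicity in NP. $\square$

### 5.2. A Sufficient Condition at 1-Person Deviation

Shahmizad and Buchanan (2025a) observe that nontrivial contiguous clusterings are common at 1-person deviation, and suggest the large number of partitions as an explanation. Counting alone cannot guarantee them, since the populations in Proposition 3 admit none on any map. We give a deterministic condition that does.

Divide $P$ into $k$ parts of sizes $\lfloor P/k\rfloor$ and $\lceil P/k\rceil$. Let $D$ be a size whose parts together hold at least $P/2$ people, and assume that $D\ge2$. Define the *spread* of a set $S$ of counties as

$$R(S)=\min_{t\in\{1,\dots,D-1\}}\ \sum_{i\in S}\|tp_i/D\|.$$

The rounding bound measures distances to integers in one direction, and the spread measures them in both.

**Lemma 3.** *If $R(S)\ge6(\log_2D)^2$, then the populations of the subsets of $S$ cover every residue modulo $D$.*

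*Proof.* Use the group $\mathbb Z_D$ with item values $p_i$, omitting those divisible by $D$. Fix a nonempty $X\subseteq\mathbb Z_D$ with $|X|\le D/2$. The function $d(g)=|(X+g)\setminus X|/|X|$ is subadditive. Put

$$\mu(t)=\frac{1}{D|X|}\Big|\sum_{a\in X}e^{2\pi\mathrm i ta/D}\Big|^2.$$

Parseval's identity gives

$$\sum_{t\ne0}\mu(t)=1-\frac{|X|}{D}\ge\frac12,\qquad d(g)=\sum_t\mu(t)\,2\sin^2(\pi tg/D).$$

If $\|tg/D\|\ne0$, then it lies in $(2^{-j-2},2^{-j-1}]$ for some integer $0\le j\le\log_2D-1$. For this $j$, we have $2\sin^2(\pi t2^jg/D)\ge1$. Therefore

$$\sum_t\mu(t)\|tg/D\|\le\sum_j2^{-j-1}d(2^jg)\le\frac{\log_2D}{2}\,d(g).$$

Summing over the items shows that $e(X,\mathbb Z_D\setminus X)\ge|X|R(S)/\log_2D\ge6|X|\log_2D$.

Lemma 2(b) now gives $f(1/2)\le\frac23\ln2<\frac12$. So, for some set $J$ of items, both $J$ and its complement have more than $D/2$ subset sums. The sum of two such sets is all of $\mathbb Z_D$. $\square$

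The usual Fourier criterion sums the *squares* of these distances (cf. Alon and Freiman 1988). With first powers, the criterion is also necessary up to the logarithmic factor: if $R(S)<1/3$, then some residue is missed. Indeed, for each $t\ne0$, some residue $g$ has $\|tg/D\|\ge1/3$.

To handle contiguity, we use a theorem of Tutte (1956): *every 2-connected planar graph has a cycle $Z$ such that each component left by deleting the vertices of $Z$ has at most three neighbors on $Z$.*

**Lemma 4.** *Let $T$ be a 5-connected plane triangulation, and let $F$ be a set of vertices at pairwise distance at least 3. Then $V(T)\setminus F$ can be partitioned into connected sets $A$ and $B$ such that every vertex of $F$ has a neighbor in each.*

*Proof.* The neighbors of any vertex of $T$ form a chordless cycle, since a chord would create a separating triangle. Each face of $T-F$ is either a triangle of $T$ or a *hole* bounded by the neighbors of a vertex of $F$. Distinct holes share no vertex. All faces are bounded by cycles, and no two share more than one edge. So the dual of $T-F$ is simple and 2-connected.

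Take Tutte's cycle $Z$ in this dual. It defines a bond of $T-F$ with connected sides $A$ and $B$. Each face on $Z$ has exactly two edges in the bond, so it suffices to show that every hole is on $Z$.

Suppose that the hole of $f\in F$ lies in a component $K$ of the dual minus $Z$. All vertices on the faces of $K$ lie on one side of the bond, say $A$. Both $K$ and its complement are connected in the dual, so the faces of $K$ are enclosed by a cycle $Q$ of $T-F$.

At most three faces border $Q$ along edges from outside, and all are on $Z$. A triangle among them contributes only one edge of $Q$, which we call a *triangle edge*. At most one of these faces is a hole. Otherwise, $Q$ would need two triangle edges to pass between different holes, giving four faces.

Let $W$ consist of the ends of the triangle edges, together with the center of the bordering hole if there is one. If there is no such hole, then $Q$ is a triangle and $|W|=3$. If there is one, then there are at most two triangle edges. Two such edges must share an end, since otherwise they would be chords of the hole. So $|W|\le4$.

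A vertex of $Q$ that is not in $W$ has both of its $Q$-edges on the bordering hole. Its only edge of $T$ on the outer side of $Q$ therefore leads to the center of that hole. Thus $W$ separates $f$ from $B$, contradicting 5-connectivity. $\square$

Call a map *well connected* if adding a vertex $o$ for the outside of the state, adjacent to the border counties, gives a 5-connected plane triangulation. Call a county *inland* if its distance from $o$ is at least 3.

**Theorem 4.** *For each $\Delta$, there is a constant $K_\Delta$ with the following property. Take a well-connected map whose counties have degree at most $\Delta$ in the triangulation, and let $C_{\rm in}$ be its set of inland counties. For all $L$ and $U$ as in Section 2.2, including 1-person deviation:*

*(a) If $R(C_{\rm in})\ge K_\Delta(\log_2D)^2$, then $c\ge2$.*

*(b) If every set of $m$ inland counties has spread at least $6(\log_2D)^2$, then $c\ge|C_{\rm in}|/(K_\Delta m)$.*

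*Proof.* Write $\ell=\log_2D$. Suppose that some disjoint nonempty sets have populations divisible by $D$ and hold at most $P/2$ people in total. By the choice of $D$, they and their complement form a balanced clustering. We use this in both parts.

(a) Each inland county has at most $\Delta^2$ others within distance 2. Activate each inland county independently with probability $1/(2\Delta^2)$. Keep an active county if no other active county is within distance 2, and put it in $F_1$ or $F_2$ by a fair coin. Each inland county enters each set with probability at least $1/(8\Delta^2)$.

A greedy coloring divides $C_{\rm in}$ into $(\Delta^2+1)^2$ classes such that the outcomes within a class depend on disjoint sets of random choices. Take $K_\Delta=96\Delta^2(\Delta^2+1)^2$. For each $t$ and $j$, some class contributes an expected amount of at least $12\ell^2$ to $\sum_{i\in F_j}\|tp_i/D\|$. By Chernoff's inequality, its contribution is below $6\ell^2$ with probability at most $e^{-3\ell^2/2}<D^{-2}$. There are $2(D-1)$ choices of $(t,j)$, so some outcome has $R(F_1),R(F_2)\ge6\ell^2$.

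Apply Lemma 4 to $F_1\cup F_2\cup\{o\}$. One of $A\cup F_1$ and $B\cup F_2$ holds at most $P/2$ people, say the first. By Lemma 3, adding a subset of $F_1$ to $A$ makes its population divisible by $D$. The resulting set and its complement are both connected.

(b) Greedily choose $F\subseteq C_{\rm in}$ with pairwise distances at least 3 and $|F|\ge|C_{\rm in}|/(\Delta^2+1)$. If $|F|<m$, then the trivial clustering suffices. Otherwise, apply Lemma 4 to $F\cup\{o\}$, and attach each county of $F$ to a neighbor in $A$. No vertex of $A$ receives two attachments.

Root a spanning tree of $A$. Repeatedly remove a minimal rooted subtree that has at least $m$ attachments. Each removed subtree has at most $\Delta m$ attachments. Merge what remains into the last subtree removed. This partitions $A$ into $q$ connected sets, each with at least $m$ attachments, where $q+1\ge|F|/(\Delta m)$.

Choose the $\lfloor q/2\rfloor$ least populous sets, counting their attachments. Together they hold at most $P/2$ people. By Lemma 3, each can be completed to a multiple of $D$ using some of its attachments. All other counties form a connected set, since every county of $F$ has a neighbor in $B$. Hence

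$$c\ge1+\lfloor q/2\rfloor\ge\frac{|C_{\rm in}|}{2\Delta(\Delta^2+1)m}.\qquad\square$$

Theorem 4 can also be applied after merging adjacent counties, since clusterings of the coarser map lift to the original. It concerns clusterings only. Turning one into a contiguous plan with fewer than $k-1$ splits still requires dividing its clusters economically, which is not always possible (Shahmizad and Buchanan 2025a).

## 6. Conclusion and Future Work

Whenever population balance alone rules out a large number of county clusters, a list of county prices proves a bound that is only a nearly logarithmic factor weaker. This holds for all populations and tolerances. For fixed percentage tolerances and counties comparable in size to a district, prices give the required number of splits up to $o(k)$.

Our constants are too large to be informative for a particular US state, and we report no experiments. The certificates themselves are valid at every size, and the best one is never weaker than the rounding bound. Computing them from census data is a natural next step. Two mathematical questions also remain. Can the factor $\log\log N$ be removed from Theorem 1? And under the hypotheses of Theorem 4, when can the clusters be chosen so that each additional cluster saves a split in a contiguous plan?

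## References

Alon N, Bucić M, Sauermann L, Zakharov D, Zamir O (2025) Essentially tight bounds for rainbow cycles in proper edge-colourings. *Proceedings of the London Mathematical Society* 130.

Alon N, Freiman G (1988) On sums of subsets of a set of integers. *Combinatorica* 8(4):297–306.

Autry EA, Carter D, Herschlag GJ, Hunter Z, Mattingly JC (2021) Metropolized multiscale forest recombination for redistricting. *Multiscale Modeling & Simulation* 19(4):1885–1914.

Buchanan A, Ezazipour S, Shahmizad M (2023) A widespread belief about county splits in political districting plans is wrong. Optimization Online.

Carter D, Hunter Z, Teague D, Herschlag G, Mattingly J (2020) Optimal legislative county clustering in North Carolina. *Statistics and Public Policy* 7(1):19–29.

Chen HL, Chou PY, Dharangutte P, Gao J, Huang SE, Yu FY (2026) Packing compact subgraphs with applications to districting. arXiv:2604.09522.

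Erdős P, Heilbronn H (1964) On the addition of residue classes mod $p$. *Acta Arithmetica* 9:149–159.

Fernandez de la Vega W, Lueker GS (1981) Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1(4):349–355.

Fertin G, Fontaine O, Jean G, Vialette S (2024) The maximum zero-sum partition problem. *Theoretical Computer Science*.

Gao WD (2000) Zero sums in finite cyclic groups. *Integers* 0:A12.

Garey MR, Johnson DS, Tarjan RE (1976) The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing* 5(4):704–714.

Gomory RE (1969) Some polyhedra related to combinatorial problems. *Linear Algebra and its Applications* 2(4):451–558.

Leighton T, Rao S (1999) Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM* 46(6):787–832.

Nagle J (2022) Euler's formula determines the minimum number of splits in maps of election districts. SSRN 4115039.

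Nathanson MB, Sullivan BD (2008) Heights in finite projective space, and a problem on directed graphs. *Integers* 8:A13.

Seymour PD (1995) Packing directed circuits fractionally. *Combinatorica* 15(2):281–288.

Shahmizad M, Buchanan A (2025a) Political districting to minimize county splits. *Operations Research* 73(2).

Shahmizad M, Buchanan A (2025b) Political districting to maximize whole counties. Optimization Online.

Tomon I (2024) Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*.

Tutte WT (1956) A theorem on planar graphs. *Transactions of the American Mathematical Society* 82:99–116.
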